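\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\begin{document}
\title{Asymptotic singular value decomposition for the inverse\\
heat conduction problem and for a class of infinitely\\
smoothing Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Volterra convolution operators in $L^2(0,1)$ are studied. The symbol $\phi$ is
assumed to be an outer function without real zeros. Its modulus decays smoothly,
faster than any power, but not faster than $\exp(-C|x|^\alpha)$ for some $\alpha<1$.
The $n$-th singular value and singular function are obtained from one scalar
equation, with a relative error smaller than any power of $1/n$.
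For the inverse heat conduction problem with diffusivity $\kappa^2$ this gives a
complete asymptotic expansion, whose first term is
$\sigma_n\sim 2^{-1/(2\pi\kappa^2)}\exp(-\kappa^{-1}\sqrt{\pi n/2})$.
For kernels with Laplace transform $\exp(-Lp^\alpha)$, $0<\alpha<1$, the usual rule
$\sigma_n\sim|\phi(\pi n)|$ is shown to hold if and only if $\alpha<1/2$.
\end{abstract}

\section{Introduction}

Consider the equation
\begin{equation}
\label{eq1}
Au=f,\qquad (Au)(t):=\int_0^t k(t-s)u(s)\,ds,
\end{equation}
in $L^2(0,1)$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $A$,
let $u_n$ be the corresponding normalized eigenfunctions of $A^*A$, and let
$\phi(z):=\int_0^\infty e^{izt}k(t)\,dt$ be the symbol. The main example is
\begin{equation}
\label{heat}
k(t)=\frac{t^{-3/2}}{2\kappa\sqrt{\pi}}\exp\Big(-\frac{1}{4\kappa^2t}\Big),
\qquad \phi(z)=e^{-\sqrt{-iz}/\kappa}.
\end{equation}
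Here $u$ is the surface temperature of a half-space and $f$ is the temperature at
unit depth. This is the inverse heat conduction problem, see, e.g.,
\cite{Beck}, \cite{Car}, \cite{EBR}. It is also the test problem {\it heat} of \cite{Han}.

Hoang and Ramm \cite{HR} test their Dynamical Systems Method (DSM),
$\dot u=-P(Au-f)$, on a finite-rank discretization of \eqref{heat}. They measure its
ill-posedness by a computed condition number. For $P=A^*$ and for
$P=(A^*A+aI)^{-1}A^*$ the DSM is diagonal in the singular system of $A$, and so are
variational regularization and Landweber iterations. The singular values also
determine the rank needed to approximate $A$ to a given accuracy. Yet, as far as we
know, no asymptotic formula for $\sigma_n$ or $u_n$ has been proved for \eqref{heat}.
The test problem is called severely ill-conditioned in \cite{HR} and moderately
ill-posed in \cite{Jia}.

For fractional integration one has $\sigma_n\sim|\phi(\pi n)|$, see \cite{Dos},
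\cite{VG}, and also \cite{FW}. Sharper results for power kernels are given in
\cite{CK}. Rational symbols lead to explicit transcendental equations \cite{FTZ}.
These results concern kernels that smooth to a finite order. For symbols that decay
faster, the closest result known to us is due to Widom \cite{Wid}. It states that a
selfadjoint truncated convolution with a regular symbol $K$ of subexponential decay
has eigenvalues $K(\pi n+o(n))$. With $K=|\phi|^2$ this bounds $\sigma_n$ from above
only, and for \eqref{heat} it leaves a factor $e^{o(\sqrt n)}$ undetermined.

Put $h:=-\log|\phi|$ on the real line and
\begin{equation}
\label{D}
D(R):=\frac1\pi\int_0^\infty
\log\frac{\sinh\big(h(Re^{t})-h(R)\big)}{\sinh\big(h(R)-h(Re^{-t})\big)}\,
\frac{dt}{\sinh t}.
\end{equation}
Let $R_n$ be the large root of the equation
\begin{equation}
\label{BS}
R-D(R)=\pi\big(n-\tfrac12\big).
\end{equation}
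We assume that $\phi$ is outer and has no real zeros, and that $h$ grows smoothly,
faster than $\log x$ and at most like $x^\alpha$, $\alpha<1$. The precise conditions
are A) and B) in Section~\ref{sec2}. Under these conditions we prove the following:
1) $\sigma_n=|\phi(R_n)|\,(1+O(n^{-K}))$ for every $K$;
2) $u_n$ is given with the same accuracy by an explicit Fourier integral, and is
close to a sinusoid of frequency $R_n$;
3) if $h'(x)$ is asymptotic to a multiple of $x^{\alpha-1}$, then
$\sigma_n\sim|\phi(\pi n)|$ exactly when $\alpha<\frac12$;
4) for the kernel \eqref{heat}, which is the borderline case, $\sigma_n$ has a
complete asymptotic expansion, and
\begin{equation}
\label{main}
\sigma_n=2^{-1/(2\pi\kappa^2)}\,e^{-\kappa^{-1}\sqrt{\pi n/2}}\,\big(1+O(n^{-1/2})\big).
\end{equation}

As in \cite{FTZ}, we regard $A$ as a Hankel operator. The index of a singular value
can then be read off from a number of zeros, by the theory of Adamjan, Arov and Krein
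\cite{AAK}. Phase corrections similar to \eqref{D} are known for Hermitian Toeplitz
matrices \cite{BBGM}, \cite{DIK}. The difficulty here is that all errors have to be
small compared with $\sigma_n$, which is below every power of $1/n$, while $\phi$ is
of order one and is not smooth at the origin. Identity \eqref{bS} below shows that
the large part of the problem is exactly analytic. The rest is treated by almost
analytic extension, a tool used in a related way in \cite{MM}.

The general theorems are proved in Section~\ref{sec2}. Section~\ref{sec3} deals with
the heat equation.

\section{Formulation and results}
\label{sec2}

We write $\hat u(x)=\int e^{ixt}u(t)\,dt$. The spaces $H^2$, $H^\infty$ and the
Smirnov class $N^+$ refer to the upper half-plane. For a real even function $m$ with
$m/(1+x^2)\in L^1$ put
$$
\mathcal O[m](z):=\exp\Big(\frac{2z}{\pi i}\int_0^\infty\frac{m(x)\,dx}{x^2-z^2}\Big),
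\qquad
\tilde m(\xi):=-\frac{2\xi}{\pi}\,{\rm p.v.}\!\int_0^\infty\frac{m(x)\,dx}{x^2-\xi^2}.
$$
Then $\mathcal O[m]$ is the outer function with boundary values $e^{m+i\tilde m}$.
We use the following standard facts, see \cite{Gar}. The class $N^+$ is an algebra
containing $H^2$, $H^\infty$ and all outer functions. A function in $N^+$ with
boundary values in $L^2$ or $L^\infty$ belongs to $H^2$ or $H^\infty$, respectively.
If $m$ is locally H\"older continuous, then $\tilde m$ is continuous.

Our assumptions are:
\begin{enumerate}
\item[A)] The kernel $k$ is real, $e^{-yt}k\in L^1(0,\infty)$ for all $y>0$, and
$\phi=\mathcal O[-h]$. For some $\gamma\ge0$ the function $h(x)-\gamma\log|x|$ is
locally H\"older continuous on $\mathbb R$.
\item[B)] There are $\alpha\in(0,1)$ and $x_0\ge2$ such that $h\in C^\infty[x_0,\infty)$ and
$$
0<h'(x)\le Cx^{\alpha-1},\qquad |h^{(j+1)}(x)|\le C_jx^{-j}h'(x),\qquad x\ge x_0,\ j\ge1.
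$$
Moreover, $xh'(x)\to\infty$ as $x\to\infty$.
\end{enumerate}
Denote $\omega(z):=(z/(z+i))^\gamma$. This function is outer, $|\omega|\le1$, and
$\omega\phi\in H^\infty$. For \eqref{heat} one has $\gamma=0$ and $\omega=1$.

With $p=-iz$, the assumptions hold for the symbols
\begin{equation}
\label{examples}
e^{-Lp^\alpha}\quad(L>0,\ 0<\alpha<1),\qquad \frac{1}{\cosh(\sqrt p/\kappa)},\qquad
\frac{1}{\sqrt p\,\sinh(\sqrt p/\kappa)},
\end{equation}
with $\gamma=0,0,1$. The first arises in time-fractional diffusion. The other two
describe the recovery of the temperature and of the heat flux on one face of a slab
whose other face is insulated. In each case $\log(\omega\phi)$ is continuous in the
closed half-plane and is $O(1+|z|^\alpha)$, so $\phi$ is outer. In the first case
$h=L\cos(\pi\alpha/2)|x|^\alpha$. In the other two $\alpha=\frac12$ and
$h=\kappa^{-1}\sqrt{x/2}+c_1\log x+c_2$, up to a term that decays faster than any
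power together with all its derivatives.

Constants $C,c>0$ do not depend on $R$ or $n$, and $O(n^{-\infty})$ means $O(n^{-K})$
for every $K$.

\subsection{A test for singular values}

Extend $k$ by zero to $t<0$ and define an operator in $L^2(0,\infty)$ by
$$
(\Gamma u)(t):=\int_0^\infty k(1-t-s)u(s)\,ds.
$$
It is compact and selfadjoint. It vanishes on $L^2(1,\infty)$, and
$(\Gamma u)(t)=(Au)(1-t)$ on $L^2(0,1)$. Thus the moduli of its nonzero eigenvalues
are the numbers $\sigma_n$.

The next result is essentially known (see \cite{AAK} for $\varepsilon=0$, and the
near-circularity argument in \cite{Tre}). We prove it in the form that we need.

\begin{thm}
\label{thm1}
Assume A) and B). Let $V\in H^2$ be the product of an outer function and a Blaschke
product of degree $n-1$. Suppose that on the real line
\begin{equation}
\label{test}
e^{-ix}\phi V=\mu\overline V+Z+E,\qquad \mu\in\mathbb R,\quad Z\in N^+,\quad |E|\le\varepsilon|V|.
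\end{equation}
Then $\big|\sigma_n-|\mu|\big|\le\varepsilon$. If $\hat g=V$, then
$\|\Gamma g-\mu\bar g\|\le\varepsilon\|g\|$.
\end{thm}

\begin{proof}
Write $\phi=\phi_1+e^{iz}\phi_2$, where $\phi_1(z)=\int_0^1e^{izt}k(t)\,dt$ and
$\phi_2(z)=\int_0^\infty e^{izt}k(t+1)\,dt$. The function $\omega\phi_2$ is bounded
for ${\rm Im}\,z\ge1$ by its definition. It is bounded for $0<{\rm Im}\,z\le1$ because
$\omega\phi$ and $\phi_1$ are. Hence $\phi_2\in N^+$. Changing $Z$, we may therefore
replace $e^{-ix}\phi$ in \eqref{test} by the bounded function $\Phi:=e^{-ix}\phi_1$.
Then $Z\in N^+\cap L^2=H^2$.

Let $P_-$ be the orthogonal projector of $L^2(\mathbb R)$ onto
$\overline{H^2}=(H^2)^\perp$. The function $P_-(\Phi\hat u)$ is the Fourier transform
of $(\Gamma u)(-t)$, and $\overline V$ is that of $\bar g(-t)$. Since
$P_-(\Phi V)=\mu\overline V+P_-E$, the second assertion follows. Also, $\sigma_n$ is the
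$n$-th singular value of the operator $F\mapsto P_-(\Phi F)$ on $H^2$.

Let $V=BV_0$, where $V_0$ is outer and $B=\prod_{j=1}^{n-1}(z-z_j)/(z-\bar z_j)$.
By \eqref{test}, $Z/V_0\in N^+\cap L^\infty=H^\infty$. For $F\in BH^2$ one has
$FZ/V\in H^2$, so
\begin{equation}
\label{test2}
\big\|P_-(\Phi F)-\mu P_-(F\overline V/V)\big\|\le\varepsilon\|F\|,\qquad F\in BH^2.
\end{equation}
The subspace $BH^2$ has codimension $n-1$. Thus $\sigma_n\le|\mu|+\varepsilon$.

Now let $F=VQ/\prod_j(z-\bar z_j)$, where $Q$ is a polynomial of degree at most $n-1$.
These functions form an $n$-dimensional subspace of $BH^2$, and
$$
F\overline V/V=\overline{V_0}\,Q\Big/\prod_j(x-z_j)\in\overline{H^2}.
$$
On this subspace \eqref{test2} gives $\|P_-(\Phi F)\|\ge(|\mu|-\varepsilon)\|F\|$.
Thus $\sigma_n\ge|\mu|-\varepsilon$. Theorem~\ref{thm1} is proved.
\end{proof}

\subsection{The equation for the frequencies}

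For large $R$ denote
$$
\lambda:=e^{-h(R)},\qquad \Lambda:=Rh'(R),\qquad v(x):=h(R)-h(x),\qquad q(x):=1-\frac{x^2}{R^2}.
$$
By B), $\Lambda\to\infty$, $\Lambda\le CR^\alpha$, and $h'(x)$ is comparable to $h'(R)$
on $[R/2,2R]$. Also $h(x)\le h(R/2)$ for $0<x\le R/2$, and $h(x)\ge h(2R)$ for $x\ge2R$.
Hence $v$ has the sign of $q$, and
\begin{equation}
\label{vlow}
|v(x)|\ge c\Lambda\,\tau(x),\qquad \tau(x):=\frac{|x^2-R^2|}{x^2+R^2}.
\end{equation}
We can therefore define
$$
M:=\log\frac{2\sinh v}{q},\qquad \psi:=\tilde M.
$$

\begin{thm}
\label{thm2}
Assume A) and B). For large $R$, all $j\ge1$ and all $x\ge4x_0$ one has
\begin{equation}
\label{der}
|v^{(j)}|+|M^{(j)}|+|\tilde h^{(j)}|+|\psi^{(j)}|\le C_jx^{-(1-\alpha)j}\log x.
\end{equation}
Moreover, $\psi(R)=\frac\pi2-D(R)$ and $D'(R)=O(R^{\alpha-1}\log R)$.
Consequently, for large $n$ equation \eqref{BS} has exactly one large root $R_n$,
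one has $R_{n+1}-R_n\to\pi$, and
\begin{equation}
\label{BS2}
R+\psi(R)=\pi n\qquad\text{for }R=R_n.
\end{equation}
\end{thm}

\begin{proof}
Let us show that $m=h$ and $m=M-h(R)$ satisfy, uniformly in $R$,
\begin{equation}
\label{class}
|m(x)|\le C\big(1+x^\alpha+\log^+\tfrac1x\big)\ \ (x>0),\qquad
|m^{(j)}(x)|\le C_jx^{-(1-\alpha)j}\ \ (x\ge x_0,\ j\ge1).
\end{equation}
For $h$ this follows from A) and B), since $\alpha-j\le-(1-\alpha)j$.

Let $x\ge x_0$ lie outside $[R/2,2R]$. Then $|v|\ge1$ and $M=\log|2\sinh v|-\log|q|$.
All derivatives of $\log|2\sinh v|$ with respect to $v$ are bounded for $|v|\ge1$,
and the $j$-th derivative of $\log|q|$ is $O(x^{-j})$. On $[R/2,2R]$ write
\begin{equation}
\label{Mrep}
M=\log\frac{2\sinh v}{v}+\log\Big(\frac{R^2}{R+x}\int_0^1h'\big(R+t(x-R)\big)\,dt\Big).
\end{equation}
All derivatives of the first term with respect to $v$ are bounded on $\mathbb R$.
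By B), the derivatives of order $j\ge1$ of the second term with respect to $(x,R)$ are
$O(R^{-j})$. The chain rule now gives the second bound in \eqref{class}. The first
holds on $(0,x_0]$, where $M-h(R)=-h+O(1)$, and follows for $x>x_0$ by integration.

Let $m$ satisfy \eqref{class} and let $\xi_0\ge4x_0$. Put $m_0(x):=\chi_0(x/\xi_0)m(x)$,
where $\chi_0$ is smooth, equals $1$ on $[\frac12,2]$ and vanishes outside
$[\frac14,4]$. Then $|m_0^{(j)}|\le C_j\xi_0^{-(1-\alpha)j}$ for $j\ge1$. Since
$2\xi/(x^2-\xi^2)=1/(x-\xi)-1/(x+\xi)$, one has
$$
|\tilde m^{(j)}(\xi_0)|\le\Big|{\rm p.v.}\!\int\frac{m_0^{(j)}(x)}{x-\xi_0}\,dx\Big|
+C_j\int_0^\infty\frac{|m(x)|\,dx}{(x+\xi_0)^{j+1}}.
$$
The last term is $O(\xi_0^{\alpha-j})$. Splitting the first integral at
$|x-\xi_0|=1$, one bounds it by
$2\sup|m_0^{(j+1)}|+2\log(4\xi_0)\sup|m_0^{(j)}|$.
Adding a constant to $m$ does not change $\tilde m$, so \eqref{der} follows.

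The substitution $x=Re^{\pm t}$ gives
$$
\psi(R)=-\frac1\pi\int_0^\infty\frac{M(Re^t)-M(Re^{-t})}{\sinh t}\,dt.
$$
Since $|q(Re^t)/q(Re^{-t})|=e^{2t}$ and $\int_0^\infty t\,dt/\sinh t=\pi^2/4$, this
equals $\frac\pi2-D(R)$.

It follows that $-D'(R)=\psi'(R)+\widetilde{\partial_RM}(R)$. For $x>0$ outside $[R/2,2R]$,
$$
\partial_RM=h'(R)\coth v-\frac{2x^2}{R(R^2-x^2)}=O(R^{\alpha-1}).
$$
On $[R/2,2R]$ both $\partial_RM$ and $\partial_x\partial_RM$ are $O(R^{\alpha-1})$, by
\eqref{Mrep}. Splitting the integral at $|x-R|=1$, one gets
$\widetilde{\partial_RM}(R)=O(R^{\alpha-1}\log R)$. By \eqref{der}, the same bound
holds for $\psi'(R)$. Thus the derivative of $R-D(R)$ tends to $1$, and the remaining
assertions follow. Theorem~\ref{thm2} is proved.
\end{proof}

\subsection{Singular values}

\begin{thm}
\label{thm3}
Assume A) and B). Then
\begin{equation}
\label{sv}
\sigma_n=|\phi(R_n)|\,\big(1+O(n^{-\infty})\big),\qquad n\to\infty.
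\end{equation}
\end{thm}

\begin{proof}
Let $R=R_n$ and $\nu:=(-1)^{n-1}$. Fix $K>2$. We first solve \eqref{test} exactly by a
function $U$ which need not belong to $H^2$. We then correct $U$ and count the zeros
of the corrected function.

{\it Step 1. An exact identity.} Denote
$$
b:=e^{v+i\psi},\qquad S:=q\,\mathcal O[M],\qquad G:=\mathcal O\big[\tfrac12(M+v)\big].
$$
The function $b$ is defined on the real line only, while $S$ and $G$ are outer.
On the real line $\phi=\lambda e^{v-i\tilde h}$, $G/\overline G=e^{i\psi-i\tilde h}$, and
\begin{equation}
\label{bS}
S=(e^{v}-e^{-v})e^{i\psi}=b-e^{-v+i\psi}.
\end{equation}
One also has
\begin{equation}
\label{bG}
q|G|^2=e^{2v}-1,\qquad b=\frac{\overline\phi\,G}{\lambda\overline G}.
\end{equation}
Define
\begin{equation}
\label{U}
U:=\frac{1+\nu e^{ix}b}{qG}.
\end{equation}
The numerator vanishes at $\pm R$, by \eqref{BS2} and because $\psi$ is odd. Thus $U$ is
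smooth near $\pm R$. By \eqref{bG},
\begin{equation}
\label{Ubound}
|U|^2\le\frac{(1+e^v)^2}{|q|\,|e^{2v}-1|}=\frac{\coth(|v|/2)}{|q|}.
\end{equation}
Hence $U\in L^2(\mathbb R)$. Using \eqref{bG} and $|\phi|^2=\lambda^2(1+q|G|^2)$, one gets
$$
\nu\lambda\overline U=\frac{\nu\lambda}{q\overline G}+\frac{e^{-ix}\phi}{qG},\qquad
\frac{\phi b}{qG}=\frac{|\phi|^2}{\lambda q\overline G}=\frac{\lambda}{q\overline G}+\lambda G.
$$
Therefore
\begin{equation}
\label{exact}
e^{-ix}\phi\,U=\nu\lambda\overline U+\nu\lambda G.
\end{equation}

{\it Step 2. The function $e^{ix}b$ is almost analytic.}
We claim that there is a function $\beta$ with $\omega\beta\in H^\infty$ such that
$d:=\beta-e^{ix}b$ has the following properties. It is continuous on
$\mathbb R\cup\{\infty\}$, it is $C^1$ on $J:=\{x:\ ||x|-R|\le1\}$, and
\begin{equation}
\label{claim}
d(\pm R)=0,\qquad \sup_{\mathbb R}|d|+\sup_J|d'|=O(R^{-K-2}).
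\end{equation}

Put $\epsilon:=(1-\alpha)/3$. Choose smooth even functions $\chi$ and $\chi_1$ with values
in $[0,1]$, whose $j$-th derivatives are $O(R^{-\epsilon j})$, such that
\begin{align*}
&\chi=1\ \text{ for }|x|\le R, &&\chi=0\ \text{ for }|x|\ge R+R^{1-\alpha},\\
&\chi_1=1\ \text{ for }2\sqrt R\le|x|\le R^2, &&\chi_1=0\ \text{ for }|x|\le\sqrt R\text{ and for }|x|\ge2R^2.
\end{align*}
By \eqref{bS},
$$
b=\chi S+r_0,\qquad r_0:=\big(\chi e^{-v}+(1-\chi)e^{v}\big)e^{i\psi}.
$$
For $R\le|x|\le R+R^{1-\alpha}$ one has $|v|\le C$. So $e^{-v}\le C$ on the support of
$\chi$, $e^v\le1$ on the support of $1-\chi$, and $|r_0|\le Ce^{-|v|}$. By \eqref{der},
the function $r:=\chi_1r_0$ satisfies
\begin{equation}
\label{rder}
|r^{(j)}|\le C_jR^{-\epsilon j},\qquad j\ge0.
\end{equation}
Where $\chi_1\ne1$, one has $|v|\ge\log(\sqrt R/2)\,\inf_{x\ge\sqrt R}xh'(x)$. Hence
$r_0-r=O(R^{-\infty})$ uniformly. This difference vanishes on $J$ and tends to zero at
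infinity. It is continuous, also at $x=0$: if $\gamma=0$ then $\psi$ is continuous,
and if $\gamma>0$ then $e^{-v}\to0$ as $x\to0$.

Next we estimate $S$ at $z=x+iy$, $y>0$. Since $S$ is outer and $|S|\le e^{|v|}$ on
$\mathbb R$, the function $\log|S|$ does not exceed the Poisson integral of $|v|$.
By A) and B),
$$
|v(\xi)|\le|v(x)|+C\big(1+|\xi-x|^\alpha+\log^+(1/|\xi|)\big),\qquad |x|\ge x_0,\quad \xi\in\mathbb R.
$$
Therefore
\begin{equation}
\label{Sbound}
|S(x+iy)|\le e^{C+Cy^\alpha}\le Ce^{y/2},\qquad R\le|x|\le R+R^{1-\alpha}.
\end{equation}
In the same way, $|v|+\log|\omega|\le C(R)+C|\xi|^\alpha$ on $\mathbb R$ implies that
$e^{-y/2}\omega S$ is bounded in the half-strip $|x|\le2R$, by a constant depending on $R$.

For a smooth function $g$ and an integer $N\ge2$ put
$g^{[N]}(z):=\sum_{j=0}^Ng^{(j)}(x)(iy)^j/j!$. With
$\bar\partial=\frac12(\partial_x+i\partial_y)$ one has
$\bar\partial g^{[N]}=g^{(N+1)}(x)(iy)^N/(2\,N!)$. Define
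$$
F(z):=e^{iz}\big(S(z)\chi^{[N]}(z)+r^{[N]}(z)\big),\qquad y>0.
$$
Then $\omega F$ is bounded, and $F=e^{ix}(b-r_0+r)$ on the real line. The function
$\bar\partial F$ vanishes for $|x|>2R^2$. Since $S$ is analytic, \eqref{rder} and
\eqref{Sbound} give
$$
|\bar\partial F|\le C_NR^{-\epsilon N}y^Ne^{-y/2}.
$$
Let
$$
Y(z):=\frac1\pi\iint_{y'>0}\frac{\bar\partial F(z')}{z-z'}\,dx'dy'.
$$
The density is bounded and integrable. So $Y$ is continuous on $\mathbb C$, tends to
zero at infinity, and satisfies $\bar\partial Y=\bar\partial F$ for $y>0$. For real
$x$ one has $|x-z'|\ge y'$. Hence $Y\in C^1(\mathbb R)$ and
$|Y|+|Y'|\le C_NR^{2-\epsilon N}$ on $\mathbb R$.

Take $N\ge(K+4)/\epsilon$. The function $\beta_0:=F-Y$ is analytic,
$\omega\beta_0\in H^\infty$, and
$$
d_0:=\beta_0-e^{ix}b=-Y-e^{ix}(r_0-r)
$$
has all the required properties, except that it need not vanish at $\pm R$. Subtract from
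$\beta_0$ the function $(c_1z+c_2R)/(z+iR)$ which equals $d_0$ at $\pm R$. Here
$c_1,c_2=O(R^{-K-2})$, so the claim follows.

{\it Step 3. The number of zeros.} Denote
$$
w(x):=\frac{(x+iR)^2}{x^2-R^2}\,(1+\nu e^{ix}b),\qquad
W(z):=\frac{(z+iR)^2}{z^2-R^2}\,(1+\nu\beta).
$$
Let $\theta(x):=x+\psi(x)+\pi n$ for $|x|\le R$. Put $\theta:=0$ for $x<-R$ and
$\theta:=2\pi n$ for $x>R$. By \eqref{BS2}, $\theta$ is continuous at $\pm R$. One has
$w=(x+iR)^2e^{i\theta}w_1$, where
$$
w_1=\frac{e^v-e^{-i\theta}}{R^2-x^2}\quad(|x|<R),\qquad
w_1=\frac{1+\nu e^{ix}b}{x^2-R^2}\quad(|x|>R).
$$
In both cases, and by continuity at $\pm R$,
\begin{equation}
\label{Rew}
{\rm Re}\,w_1\ge\frac{e^v-1}{R^2-x^2}>0.
\end{equation}
Near the origin $M=v+\log(1-e^{-2v})-\log q$. By A), $M+\log|\omega|$ is therefore
locally H\"older continuous on $\mathbb R$, and $\psi+\arg\omega$ is continuous.
Consider the factorization
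$$
\omega w=(x+iR)^2\cdot e^{i(\theta+\arg\omega)}\cdot|\omega|w_1 .
$$
All three factors are continuous on $\mathbb R$. The last has positive real part, also
at $x=0$, because $|\omega|e^v$ has a positive limit there. As $x$ runs from $-\infty$ to
$\infty$, the arguments of the factors change by $-2\pi$, $2\pi n$ and $0$. Also
$\omega w\to1$ at infinity. Thus $\omega w$ is continuous and has no zeros on
$\mathbb R\cup\{\infty\}$, and its winding number is $n-1$.

By \eqref{vlow}, $\tanh(|v|/2)\ge\tau/2$ for large $R$. So \eqref{Rew} gives
$|w|\ge|e^v-1|/\tau\ge(1+e^v)/2$. By \eqref{claim}, $W-w$ is continuous on
$\mathbb R\cup\{\infty\}$ and $|W-w|=|d|/\tau=O(R^{-K-1})$. Hence, for large $n$,
\begin{equation}
\label{rho}
W=(1+\rho)w,\qquad |\rho|\le\frac{\eta}{1+e^v},\qquad \eta:=R^{-K}\le\tfrac12.
\end{equation}
The function $\omega W$ belongs to $N^+$ and has continuous boundary values on
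$\mathbb R\cup\{\infty\}$. So it is bounded, and continuous in the closed half-plane,
including infinity. By \eqref{rho}, it has no zeros on the boundary and its winding
number is $n-1$. By the argument principle, it is a Blaschke product of degree $n-1$
times an invertible element of $H^\infty$. Such an element is outer.

{\it Step 4. Conclusion.} Put
$$
V:=-\frac{R^2W}{(z+iR)^2G}\in N^+.
$$
On the real line $V=(1+\rho)U\in L^2$. Thus $V\in H^2$, and its inner factor is a
Blaschke product of degree $n-1$. From \eqref{exact} one gets
$$
e^{-ix}\phi V=\nu\lambda\overline V+\nu\lambda G+E,\qquad
E:=e^{-ix}\phi\,\rho U-\nu\lambda\,\overline{\rho U}.
$$
Since $|\phi|=\lambda e^v$, \eqref{rho} implies
$|E|\le\lambda\eta|U|\le2\lambda\eta|V|$. Theorem~\ref{thm1} yields
$|\sigma_n-\lambda|\le2\lambda R^{-K}$. Here $\lambda=|\phi(R_n)|$, $R=R_n\sim\pi n$, and
$K$ is arbitrary. Theorem~\ref{thm3} is proved.
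\end{proof}

\subsection{Singular functions}

Let $g_n\in L^2(\mathbb R)$ be defined by $\hat g_n=U$, where $U$ is given by
\eqref{U} with $R=R_n$. This function is real, because $U(-x)=\overline{U(x)}$.
We take $u_n$ real, extend it by zero to $\mathbb R$, and write $\arg\phi:=-\tilde h$.

\begin{thm}
\label{thm4}
Assume A) and B). For large $n$ the singular value $\sigma_n$ is simple, and
$(Au_n)(t)=(-1)^{n-1}\sigma_nu_n(1-t)$. With a suitable sign of $u_n$,
\begin{equation}
\label{sf1}
\big\|u_n-g_n/\|g_n\|\,\big\|_{L^2(\mathbb R)}=O(n^{-\infty}),
\end{equation}
and
\begin{equation}
\label{sf2}
\int_0^1\Big|u_n(t)-\sqrt2\,\sin\Big(R_n\big(t-\tfrac12\big)+\frac{\pi n+\arg\phi(R_n)}{2}\Big)\Big|^2dt
=O\Big(\frac{\log n}{n^{1-\alpha}}\Big).
\end{equation}
\end{thm}

\begin{proof}
We keep the notation of the previous proof. Let $\hat g=V$. Then
$\|g-g_n\|\le\eta\|g_n\|\le2\eta\|g\|$, so $\|g-\bar g\|\le4\eta\|g\|$. By Theorem~\ref{thm1},
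\begin{equation}
\label{quasi}
\|\Gamma g-\nu\lambda g\|\le6\lambda\eta\|g\|.
\end{equation}
Since $R_{n+1}-R_n\to\pi$ and $\Lambda\to\infty$, one has
$n\,(h(R_{n+1})-h(R_n))\to\infty$. Theorem~\ref{thm3} then gives
$|\sigma_m-\lambda|\ge\lambda/n$ for $m=n\pm1$, and hence for all $m\ne n$. Thus
$\sigma_n$ is simple. By \eqref{quasi} and the spectral theorem, the eigenvalue of
$\Gamma$ with modulus $\sigma_n$ is $\nu\sigma_n$, and the distance from $g$ to the span
of $u_n$ is at most $6n\eta\|g\|$. As $g_n$ and $u_n$ are real and $K$ is arbitrary,
\eqref{sf1} follows.

Let us prove \eqref{sf2}. By \eqref{bG} and \eqref{BS2},
$$
G(R)=\sqrt\Lambda\,e^{i\vartheta},\qquad
\vartheta=\tfrac12\big(\psi(R)-\tilde h(R)\big)=\tfrac12\big(\pi n-R+\arg\phi(R)\big).
$$
Since $\nu e^{iR}b(R)=-1$, one has
$$
U_*:=\frac{\sqrt\Lambda}{R}\,U=\frac{e^{-i\vartheta}}{2}\cdot\frac{2R}{x+R}\cdot
\frac{G(R)}{G(x)}\cdot\frac{e^{i(x-R)}b(x)/b(R)-1}{x-R}.
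$$
The Fourier transform of $\sin(Rt+\vartheta)$, restricted to $(0,1)$, equals
$$
U_0(x)+\overline{U_0(-x)},\qquad U_0(x):=\frac{e^{-i\vartheta}}{2}\cdot\frac{e^{i(x-R)}-1}{x-R}.
$$
By symmetry it suffices to compare the two transforms for $x>0$. There the squared
norm of $U_0(-x)$ is $O(1/R)$. Put $X:=R^{1-\alpha}/\log R$. If $|x-R|\le X$, then by
\eqref{der} each of $2R/(x+R)$, $G(R)/G(x)$ and $b(x)/b(R)$ equals $1+O(|x-R|/X)$.
So $U_*-U_0=O(1/X)$ on this interval. If $|x-R|>X$, then \eqref{Ubound}, \eqref{vlow}
and the inequality $\coth s\le1+1/s$ give
$$
|U_*|^2+|U_0|^2\le\frac{\Lambda}{|x^2-R^2|}+\frac{C}{(x-R)^2}.
$$
Hence $\int_0^\infty|U_*-U_0|^2dx=O(1/X+\Lambda R^{-1}\log R)=O(1/X)$. The norm of
$\sin(Rt+\vartheta)$ in $L^2(0,1)$ is $2^{-1/2}+O(1/R)$. Now \eqref{sf2} follows from
Plancherel's theorem and \eqref{sf1}. Theorem~\ref{thm4} is proved.
\end{proof}

\subsection{Comparison with the symbol}

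\begin{thm}
\label{thm5}
Assume A) and B), and let $h'(x)\sim\alpha ax^{\alpha-1}$ as $x\to\infty$, where $a>0$
and $0<\alpha<1$. Then
\begin{equation}
\label{ratio}
\log\frac{|\phi(\pi n)|}{\sigma_n}\sim\alpha\,d_\alpha\,a^2(\pi n)^{2\alpha-1},\qquad
d_\alpha:=\frac2\pi\int_0^\infty\frac{\cosh\alpha t-1}{\sinh t}\,dt.
\end{equation}
In particular, $\sigma_n/|\phi(\pi n)|$ tends to $1$ if $\alpha<\frac12$, to
$2^{-a^2/\pi}$ if $\alpha=\frac12$, and to $0$ if $\alpha>\frac12$.
\end{thm}

\begin{proof}
Denote $s_+:=h(Re^t)-h(R)$ and $s_-:=h(R)-h(Re^{-t})$. One has
\begin{equation}
\label{split}
\log\frac{\sinh s_+}{\sinh s_-}=s_+-s_-+\log\frac{1-e^{-2s_+}}{1-e^{-2s_-}}.
\end{equation}
The derivative of $\log(1-e^{-2s})$ with respect to $\log s$ lies in $(0,1)$. So for
$t\le1$ the last term is bounded by $|\log(s_+/s_-)|$, which is at most $Ct$ by B).
For $t\ge1$ it is bounded because $s_\pm\ge1$. Thus it contributes $O(1)$ to $D(R)$.

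Next, $R^{-\alpha}(s_+-s_-)\to2a(\cosh\alpha t-1)$ as $R\to\infty$. The modulus of this
quantity is at most $Ct^2$ for $t\le1$ and at most $Ce^{\alpha t}$ for $t\ge1$. By
dominated convergence, $D(R)\sim d_\alpha aR^\alpha$. Therefore
$R_n-\pi n\sim d_\alpha a(\pi n)^\alpha$. By \eqref{sv}, the left side of \eqref{ratio}
equals $h(R_n)-h(\pi n)+O(n^{-\infty})$, and \eqref{ratio} follows from the mean value
theorem. Finally, the substitution $s=\cosh(t/2)$ gives
$$
d_{1/2}=\frac2\pi\int_1^\infty\frac{ds}{s(s+1)}=\frac{2\log2}{\pi}.
$$
Theorem~\ref{thm5} is proved.
\end{proof}

For \eqref{heat}, and for both slab problems in \eqref{examples}, one has
$\alpha=\frac12$ and $a^2=1/(2\kappa^2)$. In all three cases, therefore,
$\sigma_n\sim2^{-1/(2\pi\kappa^2)}|\phi(\pi n)|$.

\section{The inverse problem for the heat equation}
\label{sec3}

In this section $k$ is the kernel \eqref{heat}, so $h(x)=\kappa^{-1}\sqrt{|x|/2}$.
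The case of an interval $[0,T]$ is obtained by replacing $\kappa^2$ with $\kappa^2T$.

\subsection{Computing $\sigma_n$}

Define the numbers $m_j$ by
$$
\frac{4(1+s)}{(1+s)^4-1}=\frac1s+\sum_{j\ge0}m_js^j
=\frac1s-\frac12-\frac s4+\frac{5s^2}{8}+\dots,
$$
and let $\zeta$ be the Riemann zeta function.

\begin{thm}
\label{thm6}
For the kernel \eqref{heat} with a fixed $\kappa>0$, and for every integer $N\ge0$, the
number $\ell=\log(1/\sigma_n)$ satisfies, as $n\to\infty$,
\begin{equation}
\label{full}
2\kappa^2\ell^2-\frac{2\log2}{\pi}\,\ell
+\frac2\pi\sum_{j=0}^{N-1}\frac{m_{2j}\,(2j)!\,\zeta(2j+2)}{(2\ell)^{2j+1}}
=\pi\big(n-\tfrac12\big)+O(\ell^{-2N-1}).
\end{equation}
In particular,
\begin{equation}
\label{four}
2\kappa^2\ell^2-\frac{2\log2}{\pi}\,\ell-\frac{\pi}{12\,\ell}+\frac{\pi^3}{288\,\ell^3}
=\pi\big(n-\tfrac12\big)+O(\ell^{-5}),
\end{equation}
and \eqref{main} holds.
\end{thm}

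\begin{proof}
By Theorem~\ref{thm3}, it suffices to prove \eqref{full} for $\ell=h(R_n)$, that is,
for $R_n=2\kappa^2\ell^2$. In \eqref{split} one now has $s_\pm=\ell\,|e^{\pm t/2}-1|$.
The term $s_+-s_-$ contributes $d_{1/2}\,\ell$ to $D$. In the other term substitute
$s=e^{\pm t/2}-1$. This gives
$$
D(R_n)=\frac{2\log2}{\pi}\,\ell+\frac1\pi\,{\rm p.v.}\!\int_{-1}^\infty
\log\big(1-e^{-2\ell|s|}\big)\,\frac{4(1+s)}{(1+s)^4-1}\,ds.
$$
The part $|s|\ge\frac12$ of the integral is $O(e^{-\ell})$. For $|s|<\frac12$ expand the
rational factor. Its odd part contributes nothing, and
$$
\int_{-\infty}^\infty s^{2j}\log\big(1-e^{-2\ell|s|}\big)\,ds
=-\frac{2\,(2j)!\,\zeta(2j+2)}{(2\ell)^{2j+1}}.
$$
The same formula with $j=N$ bounds the remainder. Thus \eqref{BS} turns into
\eqref{full}. Taking $N=0$ and solving the quadratic equation, one gets
$$
\ell=\frac1\kappa\sqrt{\frac{\pi n}{2}}+\frac{\log2}{2\pi\kappa^2}+O(n^{-1/2}),
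$$
which is \eqref{main}. Theorem~\ref{thm6} is proved.
\end{proof}

The smallest rank of an operator at distance at most $\delta$ from $A$ is the number
of $\sigma_n>\delta$. By \eqref{full} with $N=0$, it equals
\begin{equation}
\label{rank}
\frac{2\kappa^2}{\pi}\log^2\frac1\delta-\frac{2\log2}{\pi^2}\log\frac1\delta+\varrho(\delta),
\qquad \limsup_{\delta\to0}|\varrho(\delta)|\le\frac12.
\end{equation}

This also determines how the DSM $\dot u=-A^*(Au-f)$, $u(0)=0$, amplifies random
noise. If white noise of unit intensity is added to $f$, then the variance of $u(t)$ is
$$
\sum_n\frac{(1-e^{-t\sigma_n^2})^2}{\sigma_n^2}=\frac{2\kappa^2\log2}{\pi}\,t\log t+O(t),
\qquad t\to\infty.
$$
Indeed, the sum equals $t\sum_nQ\big(\log\frac1{\sigma_n}-\frac12\log t\big)$ with
$Q(s):=e^{2s}(1-\exp(-e^{-2s}))^2$. One has $|Q|+|Q'|\le Ce^{-2|s|}$ and
$\int_{\mathbb R}Q\,ds=\log2$. It remains to write the sum as a Stieltjes integral with
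respect to the counting function \eqref{rank} and to integrate the bounded remainder by parts.

The following illustration is not part of the proofs. For $\kappa=1$, equation
\eqref{four} without its remainder gives the values in Table~\ref{tab}.

\begin{table}[ht]
\caption{Values of $e^{-\ell}$ obtained from \eqref{four} with $\kappa=1$.}
\label{tab}
\centering
\small
\begin{tabular}{c|cccccc}
\hline
$n$&2&3&4&5&10&100\\
\hline
$e^{-\ell}$&0.188&0.121&0.0847&0.0621&0.0187&$3.33\times10^{-6}$\\
\hline
\end{tabular}
\end{table}

These values can be checked against two exact identities,
$\sum\sigma_n^2=\int_0^1(1-t)k^2dt=e^{-1/2}/\pi$ and
${\rm tr}\,\Gamma=\frac12\,{\rm erfc}(\frac12)$. Insert the approximate values for all
$n\ge2$, with alternating signs in the trace. The two identities then give the nearly
equal values $\sigma_1\approx0.355$ and $\sigma_1\approx0.356$.

\subsection{The linear algebraic system}

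Table~\ref{tab} suggests that $\sigma_1/\sigma_{100}$ is about $10^5$. In \cite{HR} the
condition number $1.3717\times10^{37}$ is reported for the midpoint discretization
with 100 points. The ill-conditioning of that matrix is mainly caused by the
quadrature rule, and is in fact much worse than reported.

For $\kappa=1$ the matrix $A_N$ of \cite{Han} is lower triangular and Toeplitz, with
entries $a_j=N^{-1}k((j+\frac12)/N)$, $0\le j<N$. One has
$$
a_0=\sqrt{2N/\pi}\,e^{-N/2},\qquad \mu:=a_1/a_0=3^{-3/2}e^{N/3},\qquad
a_j/a_0\le5^{-3/2}e^{N/2}\quad(j\ge2).
$$
Let $N\ge50$. Consider power series modulo $z^N$, normed by the sum of the moduli of
the coefficients. Then $a_0^{-1}\sum_ja_j(z/\mu)^j$ differs from $1+z$ by at most
$5e^{-N/6}$, and $(1+z)^{-1}$ has norm $N$. By the Neumann series, the entries of
$A_N^{-1}$ are $a_0^{-1}\mu^j((-1)^j+\varepsilon_j)$ with
$|\varepsilon_j|\le10N^2e^{-N/6}$. The norm of $A_N^{-1}$ lies between the modulus of the
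last of these entries and the sum of their moduli. Hence
$$
\|A_N^{-1}\|\sim a_0^{-1}\mu^{N-1}=e^{N^2/3+O(N)}.
$$
For $N=100$ these bounds give $\|A_{100}^{-1}\|>10^{1383}$. Since
$\|A_{100}\|\ge\max_ja_j>10^{-3}$, the exact condition number exceeds $10^{1380}$.

\section{Concluding remark}

For operators satisfying A) and B), equation \eqref{BS} and formula \eqref{U} give the
singular value decomposition up to relative errors $O(n^{-\infty})$. The results are
asymptotic: we have not computed the constants, and no error bound for a given $n$ is
claimed. Symbols with an inner factor are not covered. Neither are kernels that smooth
to a finite order, although \eqref{BS} makes sense for them. For example, if $k\equiv1$,
then $D=0$, and \eqref{BS} gives the exact singular values $1/(\pi(n-\frac12))$ of the
integration operator.

\end{document}
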